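# Closed-loop Nash Equilibrium of the Local and Remote Stochastic Nonzero-sum Game without the Linear Feedback Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear quadratic nonzero-sum game between one remote player and any number of local players, whose states are reported over packet-dropping uplinks. The weights are positive semi-definite, and each player's weight on its own control is positive definite. A strategy may be any Borel function of the states and packet arrivals that the player has observed. Firstly, we derive new coupled Riccati equations whose solution, when it exists, gives an explicit Nash equilibrium. The noise need not be Gaussian. If it has a positive density, there is no other equilibrium, linear or nonlinear. If also the system matrix is invertible, the initial state has a density and the arrival probabilities are positive, then solvability of these equations is necessary for existence. Secondly, we consider one local player and weights close to those of a stabilizable cooperative problem with positive definite running weights. Then the equations are solvable on every horizon, and the gains converge to a stabilizing average-cost equilibrium. These results correct and strengthen the closed-loop theorem of Li, Qi and Lv. Finally, examples show that existence can fail at a single arrival probability, and that a better uplink can harm the remote player.

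**Index Terms.** Stochastic nonzero-sum game, inconsistent information structure, packet dropout, closed-loop Nash equilibrium, coupled Riccati equations.

## I. Introduction

Linear quadratic (LQ) games are a basic model of conflict in controlled systems. When all players observe the state, their feedback Nash equilibria are described by coupled Riccati equations [2], [3]. Strategies with memory usually create many further equilibria, and Başar observed that additive noise can remove them [2], [4].

Less is known when the information sets differ. The common information method for linear Gaussian games [5] requires beliefs that do not depend on the strategies. Without that property, the methods of [6], [7] lead to fixed point problems which couple strategies with beliefs. Other work restricts the players to linear laws from the outset, see for example [8].

In the local and remote structure, a local controller sees its plant and reports the state over an unreliable uplink. The cooperative problem was solved in [9], [10], for several plants in [11], [12], and on the infinite horizon in [13]. After a packet loss, the remote belief depends on the local strategy, so the corresponding game is not covered by [5].

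Li, Qi and Lv [1] formulated this local and remote stochastic nonzero-sum game (LRSNG) for two players and Gaussian noise. Their closed-loop result [1, Theorem 2] assumes a linear feedback form and gives a sufficient condition. It also uses a special notion of equilibrium. The local cost is minimized over the remote control together with the predictable part of the local control, and the remote cost is minimized over the rest of the local control. The resulting law need not withstand a deviation by one of the actual players, see Example 1. The recent paper [14] treats delayed measurements with a similar splitting, again for linear strategies. Feedback Nash equilibria under packet dropouts are also considered in [15].

Here each player deviates with its own control, and no linear form is assumed. The contributions are as follows.

1. Theorem 1 gives a Nash equilibrium for any number of local players, whenever a backward recursion is solvable. For noise with a positive density, it is unique among all pure closed-loop strategies. Under further nondegeneracy conditions, solvability is also necessary. To our knowledge, neither this uniqueness nor this necessity was known, even for two players.
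2. Theorem 2 treats one local player and nearly common positive definite weights. Under the stabilizability conditions of the cooperative problem, it proves solvability for all horizons and convergence to a stationary equilibrium. In [1], convergence of the gains was only observed numerically, for identical weights.

Several tools are borrowed. The orthogonal decomposition and Lemma 1 come from the cooperative theory [9], [11], [12]. The use of noise to obtain uniqueness follows Başar. Tracking the gap between the true state and an opponent's mistaken estimate is a familiar device in economics, see for example [16]. The new step is a backward induction which shows that, in every equilibrium, beliefs act only through their means. The effect of an unnoticed deviation is then captured by one additional nonsymmetric matrix per player.

Section II states the problem. Section III solves the finite-horizon game, and Section IV studies long horizons. Section V gives examples, and Section VI concludes.

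*Notation.* We write $|x|_M^2=x^\top Mx$. The spectral radius and range of $M$ are $\rho(M)$ and $\operatorname{Ran}M$, and $[M]_{jj}$ is its $j$th diagonal block. The symbol $\operatorname{col}$ stacks blocks vertically. Player $0$ is the remote player. The index $i$ runs over all players $0,\dots,\ell$, and $j$ runs over the local players $1,\dots,\ell$.

## II. Problem Formulation

The plant of local player $j$ is

$$x^j_{k+1}=A^jx^j_k+B^ju^j_k+D^ju^0_k+w^j_k. \tag{1}$$

Stacking the states, controls and noises gives

$$x_{k+1}=Ax_k+\mathcal Bu_k+w_k,\qquad \mathcal B=[\mathcal B^0\ \cdots\ \mathcal B^\ell]. \tag{2}$$

Here $A=\operatorname{diag}(A^j)$ and $\mathcal B^0=\operatorname{col}(D^j)$. The matrix $\mathcal B^j$ has $B^j$ in block row $j$ and zeros elsewhere.

The variable $\gamma^j_k\in\{0,1\}$ indicates that $x^j_k$ is delivered, which happens with probability $p_j$. Put $\Gamma_k=\operatorname{diag}(\gamma^j_kI)$ and $\Pi=\mathbb E\Gamma_k$. All the variables $x^j_0,w^j_k,\gamma^j_k$ are mutually independent. The state $x_0$ has mean $\mu$ and covariance $\Sigma_{x_0}$. The $w_k$ are identically distributed, with mean zero and covariance $\Sigma_w$.

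The downlink passes the channel outputs to all players. The observations are therefore

$$h^0_k=(\Gamma_t,\Gamma_tx_t)_{t\le k},\qquad h^j_k=(h^0_k,x^j_0,\dots,x^j_k),\qquad \mathcal F^i_k=\sigma(h^i_k). \tag{3}$$

A *closed-loop strategy* $g^i$ is a sequence of Borel maps $u^i_k=g^i_k(h^i_k)$. For a profile $g=(g^0,\dots,g^\ell)$, the cost of player $i$ is

$$J^i_N(g)=\mathbb E\Big[\sum_{k=0}^N\big(|x_k|^2_{Q^i}+|u_k|^2_{\Lambda^i}\big)+|x_{N+1}|^2_{P^i_{N+1}}\Big], \tag{4}$$

where $\Lambda^i=\operatorname{diag}(\Lambda^i_0,\dots,\Lambda^i_\ell)$. We write $S^i=\Lambda^i_i$ for the weight on the player's own control. The following assumption is in force throughout.

**Assumption 1.** $Q^i\ge0$, $P^i_{N+1}\ge0$, $\Lambda^i\ge0$ and $S^i>0$ for all $i$.

**Definition 1.** A profile $g$ with finite costs is a *closed-loop Nash equilibrium* if no player $i$ can reduce $J^i_N$ by replacing $g^i$ with another closed-loop strategy. Profiles that generate the same controls almost surely are identified.

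**Remark 1.** For $\ell=1$ these are the dynamics and costs of [1], with $\mathcal B^1=B^L$ and $\mathcal B^0=B^R$. Under every profile, $\mathcal F^1_k$ is then generated by $x_0,w_0,\dots,w_{k-1}$ and the channel outputs, as in [1].

**Problem LRSNG.** Find all closed-loop Nash equilibria of (2)–(4).

## III. Closed-loop Nash Equilibrium

### A. Preliminaries

The next two assumptions are used only for uniqueness and necessity. Both hold for nondegenerate Gaussian data and positive arrival probabilities.

**Assumption 2.** The noise $w_k$ has an everywhere positive density.

**Assumption 3.** The state $x_0$ has a density, and $p_j>0$ for all $j$.

Since $S^i>0$, the controls and states of a profile with finite costs are square integrable. For such a profile, define

$$\hat x_k=\mathbb E[x_k|\mathcal F^0_k],\qquad \hat u_k=\mathbb E[u_k|\mathcal F^0_k],\qquad \eta_k=A\hat x_k+\mathcal B\hat u_k. \tag{5}$$

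Put also $\tilde x_k=x_k-\hat x_k$, $\tilde u_k=u_k-\hat u_k$ and $\eta_{-1}=\mu$. Note that $\tilde u^0_k=0$ and $\eta_k=\mathbb E[x_{k+1}|\mathcal F^0_k]$.

**Lemma 1.** For every profile with finite costs,

$$\hat x_k=\Gamma_kx_k+(I-\Gamma_k)\eta_{k-1}. \tag{6}$$

Moreover, $\mathbb E[\tilde x^r_k|\mathcal F^j_k]=0$ and $\mathbb E[\tilde u^r_k|\mathcal F^j_k]=0$ for distinct local players $r$ and $j$.

*Proof.* We show by induction that the blocks $(x^j_0,\dots,x^j_k,\gamma^j_k)$, $j=1,\dots,\ell$, are independent given $\mathcal F^0_{k-1}$. This holds for $k=0$, with $\mathcal F^0_{-1}$ trivial.

Passing to $\mathcal F^0_k$ reveals one function $(\gamma^j_k,\gamma^j_kx^j_k)$ of each block. Hence the blocks remain independent given $\mathcal F^0_k$, and each is updated through its own function only. Next, $x^j_{k+1}$ is a function of $h^0_k$, block $j$ and $w^j_k$. The variables $w^j_k,\gamma^j_{k+1}$ are independent of each other and of the past. This completes the induction.

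Since $\gamma^j_k$ is independent of $(x_k,h^0_{k-1})$, a loss leaves the conditional mean of $x^j_k$ unchanged. This gives (6). Finally, $\tilde x^r_k$ and $\tilde u^r_k$ are functions of $h^0_k$ and block $r$, and they have zero mean given $\mathcal F^0_k$. Conditional independence gives the last claim. ∎

**Lemma 2.** Under Assumption 2, the laws of the path $(x_k,\Gamma_k)_{0\le k\le N}$ under any two profiles have the same null sets.

*Proof.* The law of $(x_0,\Gamma_0,\dots,\Gamma_N)$ does not depend on the profile. Given these variables, $(x_1,\dots,x_N)$ has density $\prod_{k<N}f(x_{k+1}-Ax_k-\mathcal Bu_k)$, where $f$ is the noise density and $u^i_k=g^i_k(h^i_k)$. This product is positive everywhere. ∎

### B. The closed-loop Nash equilibrium

The Riccati equations have three unknowns $P^i_k,X^i_k,\Omega^i_k$ for each player, with terminal values $X^i_{N+1}=\Omega^i_{N+1}=P^i_{N+1}$. Their channel averages are

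$$\Theta^i_k=\Pi P^i_k+(I-\Pi)X^i_k,\qquad
\Psi^i_k=\mathbb E\left(\begin{bmatrix}\Gamma_0\\ I-\Gamma_0\end{bmatrix}^{\top}\begin{bmatrix}P^i_k&X^{i\top}_k\\ X^i_k&\Omega^i_k\end{bmatrix}\begin{bmatrix}\Gamma_0\\ I-\Gamma_0\end{bmatrix}\right). \tag{7}$$

In particular, $[\Psi^i_k]_{jj}=p_j[P^i_k]_{jj}+(1-p_j)[\Omega^i_k]_{jj}$. For $k=N,\dots,0$, let

$$\begin{aligned}
\Delta_k&=I+\sum_{i}\mathcal B^i(S^i)^{-1}\mathcal B^{i\top}\Theta^i_{k+1},\qquad F_k=\Delta_k^{-1}A,\\
K^i_k&=-(S^i)^{-1}\mathcal B^{i\top}\Theta^i_{k+1}F_k,\\
L^j_k&=-\big(S^j+B^{j\top}[\Psi^j_{k+1}]_{jj}B^j\big)^{-1}B^{j\top}[\Psi^j_{k+1}]_{jj}A^j.
\end{aligned} \tag{8}$$

Put $K_k=\operatorname{col}(K^i_k)$, $L_k=\operatorname{col}(0,\operatorname{diag}(L^j_k))$ and $H_k=A+\mathcal BL_k$. The zero block in $L_k$ corresponds to $u^0_k$. From (8) we have $F_k=A+\mathcal BK_k$. The recursion is

$$\begin{aligned}
P^i_k&=Q^i+K_k^\top\Lambda^iK_k+F_k^\top P^i_{k+1}F_k,\\
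X^i_k&=Q^i+L_k^\top\Lambda^iK_k+H_k^\top\Theta^i_{k+1}F_k,\\
\Omega^i_k&=Q^i+L_k^\top\Lambda^iL_k+H_k^\top\Psi^i_{k+1}H_k.
\end{aligned} \tag{9}$$

We call (9) *solvable* if $\Delta_N,\dots,\Delta_0$ are invertible. The inverse in $L^j_k$ always exists, by Proposition 1 below.

**Theorem 1.** Let Assumption 1 hold.

1) If (9) is solvable, then

$$u^0_k=K^0_km_k,\qquad u^j_k=K^j_km_k+L^j_k(x^j_k-m^j_k) \tag{10}$$

is a closed-loop Nash equilibrium, where

$$m_{k+1}=\Gamma_{k+1}x_{k+1}+(I-\Gamma_{k+1})F_km_k,\qquad m_0=\Gamma_0x_0+(I-\Gamma_0)\mu. \tag{11}$$

Under this profile $m_k=\hat x_k$, and

$$J^i_N=\mu^\top P^i_0\mu+\operatorname{Tr}(\Sigma_{x_0}\Psi^i_0)+\sum_{k=0}^N\operatorname{Tr}(\Sigma_w\Psi^i_{k+1}). \tag{12}$$

2) If (9) is solvable and Assumption 2 holds, then (10) is the only closed-loop Nash equilibrium.

3) Let Assumptions 2 and 3 hold, and suppose that the recursion stops at a singular $\Delta_k$. If $\operatorname{Ran}A\not\subseteq\operatorname{Ran}\Delta_k$, there is no closed-loop Nash equilibrium. Otherwise, the game with horizon $N-k$ and the same weights has infinitely many.

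Consequently, under Assumptions 1–3 and for invertible $A$, an equilibrium exists if and only if (9) is solvable, and it is then unique. Under the same assumptions and for arbitrary $A$, (9) is solvable if and only if each game with horizon $0,\dots,N$ has exactly one equilibrium.

Three propositions prepare the proof. Let $\zeta$ be a Borel function of $h^0_k$, constant if $k=-1$. We say that a profile *continues linearly from $\zeta$ after time $k$* if its maps at the times $t>k$ are (10), with the recursion (11) started at

$$m_{k+1}=\Gamma_{k+1}x_{k+1}+(I-\Gamma_{k+1})\zeta.$$

The maps up to time $k$ are arbitrary. The vector $\zeta$ need not be the correct prediction of $x_{k+1}$, which allows us to evaluate deviations.

**Proposition 1.** Let $-1\le k\le N$, and let $\Delta_t$ be invertible for $t>k$. Then $P^i_t,\Omega^i_t,\Psi^i_t\ge0$ for $t>k$. Suppose that a profile continues linearly from $\zeta$ after time $k$, and that $\zeta$ and $x_{k+1}$ are square integrable. Then the part of $J^i_N$ incurred after time $k$ equals

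$$\mathbb E\,W^i_{k+1}(\zeta,x_{k+1}-\zeta)+\sum_{t=k+1}^N\operatorname{Tr}(\Sigma_w\Psi^i_{t+1}), \tag{13}$$

where $W^i_t(\zeta,v)=\zeta^\top P^i_t\zeta+2v^\top\Theta^i_t\zeta+v^\top\Psi^i_tv$.

*Proof.* Let $V^i_t(m,e)=m^\top P^i_tm+2e^\top X^i_tm+e^\top\Omega^i_te$. For deterministic arguments, (7) and (9) give

$$W^i_t(\zeta,v)=\mathbb E\,V^i_t\big(\zeta+\Gamma_tv,(I-\Gamma_t)v\big), \tag{14}$$

$$V^i_t(m,e)=|m+e|^2_{Q^i}+|K_tm+L_te|^2_{\Lambda^i}+W^i_{t+1}(F_tm,H_te). \tag{15}$$

Since $V^i_{N+1}(m,e)=|m+e|^2_{P^i_{N+1}}$, backward induction shows that all these forms are nonnegative. This proves the first claim.

Now put $e_t=x_t-m_t$. For $t>k$ we have $u_t=K_tm_t+L_te_t$, and so

$$m_{t+1}=F_tm_t+\Gamma_{t+1}(H_te_t+w_t),\qquad e_{t+1}=(I-\Gamma_{t+1})(H_te_t+w_t). \tag{16}$$

The variables $w_t$, $\Gamma_{t+1}$ and $(m_t,e_t)$ are independent. Hence (14) yields

$$\mathbb EV^i_{t+1}(m_{t+1},e_{t+1})=\mathbb EW^i_{t+1}(F_tm_t,H_te_t)+\operatorname{Tr}(\Sigma_w\Psi^i_{t+1}).$$

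Insert this in (15) and sum over $t>k$. The cost after time $k$ is then $\mathbb EV^i_{k+1}(m_{k+1},e_{k+1})$ plus the traces in (13). As $\Gamma_{k+1}$ is independent of $(\zeta,x_{k+1})$, one more use of (14) gives (13). ∎

For a square integrable function $\varphi$ of $h^i_k$, replace the single map $g^i_k$ by $g^i_k+\varepsilon\varphi$. Let $\mathcal D^i_k(\varphi)$ denote the derivative of $J^i_N$ at $\varepsilon=0$.

**Proposition 2.** Let $0\le k\le N$, and let $\Delta_t$ be invertible for $t>k$. Suppose that a profile has finite costs and continues linearly from its own prediction $\eta_k$ after time $k$. Then $\mathcal D^i_k(\varphi)$ exists. It vanishes for all $i$ and $\varphi$ if and only if, almost surely,

$$\hat u^i_k=-(S^i)^{-1}\mathcal B^{i\top}\Theta^i_{k+1}\eta_k\ \text{ for all }i,\qquad \tilde u_k=L_k\tilde x_k. \tag{17}$$

These conditions imply

$$\Delta_k\eta_k=A\hat x_k. \tag{18}$$

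*Proof.* The perturbation moves $x_{k+1}$ by $\varepsilon\mathcal B^i\varphi$. It does not change $h^0_k$ or the later maps, so the starting value $\zeta$ remains the unperturbed $\eta_k$. By (13), the cost is a quadratic polynomial in $\varepsilon$, and

$$\mathcal D^i_k(\varphi)=2\,\mathbb E\big[\varphi^\top\big(S^iu^i_k+\mathcal B^{i\top}\Theta^i_{k+1}\eta_k+\mathcal B^{i\top}\Psi^i_{k+1}v_k\big)\big],$$

where $v_k=x_{k+1}-\eta_k=A\tilde x_k+\mathcal B\tilde u_k+w_k$. This vanishes for all $\varphi$ exactly when

$$S^iu^i_k+\mathcal B^{i\top}\Theta^i_{k+1}\eta_k+\mathcal B^{i\top}\Psi^i_{k+1}\mathbb E[v_k|\mathcal F^i_k]=0. \tag{19}$$

Split (19) into its conditional mean given $\mathcal F^0_k$ and the remainder. Since $\mathbb E[v_k|\mathcal F^0_k]=0$, the conditional mean is the first condition in (17). For $i=0$ there is no remainder.

For $i=j$, Lemma 1 shows that $\mathbb E[v_k|\mathcal F^j_k]$ equals $A^j\tilde x^j_k+B^j\tilde u^j_k$ in block $j$ and zero in the other blocks. The remainder is therefore

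$$S^j\tilde u^j_k+B^{j\top}[\Psi^j_{k+1}]_{jj}(A^j\tilde x^j_k+B^j\tilde u^j_k)=0,$$

which is equivalent to $\tilde u^j_k=L^j_k\tilde x^j_k$. Substituting (17) in (5) gives (18). ∎

**Proposition 3.** Suppose that every map $g^i_k$ of a profile is affine in the observed states, for each fixed value of $(\Gamma_0,\dots,\Gamma_k)$. If $\mathcal D^i_k=0$ for all $i$ and $k$, then $g$ is a closed-loop Nash equilibrium.

*Proof.* The channel variables take finitely many values, so $g$ has finite costs. Let player $i$ use any other strategy that gives it a finite cost. Mark the resulting quantities by a bar. Since $S^i>0$, the controls $\bar u^i_k$ are square integrable. The other players' maps are affine, so all $\bar x_k$ and $\bar u_k$ are square integrable. The same then holds for

$$\varphi_k=\bar u^i_k-g^i_k(\bar h^i_k).$$

The barred trajectory is that of the system governed by $g$, with $\varphi_k$ added to $u^i_k$ at each time. For fixed channel variables this system is affine. Hence $\bar x_k-x_k$ is linear in $\varphi_0,\dots,\varphi_{k-1}$, and $\bar u_k-u_k$ is linear in $\varphi_0,\dots,\varphi_k$. The coefficients depend only on $\Gamma_0,\dots,\Gamma_k$.

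It follows that $\bar h^i_k$ is a function of $h^i_k$ and $\varphi_0,\dots,\varphi_{k-1}$. By induction, $\varphi_k$ is a function of the undeviated observation $h^i_k$, so $\mathcal D^i_k(\varphi_k)$ is defined. Expanding the squares in (4) and using linearity, we obtain

$$\bar J^i_N-J^i_N=\sum_{k=0}^N\mathcal D^i_k(\varphi_k)+\mathbb E\Big[\sum_{k=0}^N\big(|\bar x_k-x_k|^2_{Q^i}+|\bar u_k-u_k|^2_{\Lambda^i}\big)+|\bar x_{N+1}-x_{N+1}|^2_{P^i_{N+1}}\Big].$$

The first sum is zero and the expectation is nonnegative. ∎

**Proof of Theorem 1.**

*1) Existence.* The profile (10) is affine in the sense of Proposition 3. By (6), $m_0=\hat x_0$. If $m_k=\hat x_k$, then $\hat u_k=K_km_k$ and $\eta_k=F_km_k$, so (6) gives $m_{k+1}=\hat x_{k+1}$.

Thus, for every $k$, the profile continues linearly from $\eta_k=F_km_k$. It satisfies (17) by (8). Propositions 2 and 3 show that it is an equilibrium. Formula (12) is (13) with $k=-1$ and $\zeta=\mu$.

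*2) Uniqueness.* Let $g$ be any equilibrium, with the quantities (5) computed under $g$. Suppose that $\Delta_t$ is invertible for $t>k$, and that

$$u_t=K_t\hat x_t+L_t\tilde x_t\quad\text{almost surely for }k<t\le N. \tag{20}$$

This is vacuous for $k=N$. By (20), $\eta_t=F_t\hat x_t$ for $t>k$. By (6), the estimates $\hat x_t$ therefore follow (11), started from $\zeta=\eta_k$.

Fix a Borel version of $\eta_k$ as a function of $h^0_k$. We have shown that the maps of $g$ after time $k$ agree with the linear continuation from $\eta_k$, outside a set of paths that is null under $g$. By Lemma 2, this set is also null under every perturbation of $g$ at time $k$. Replacing the later maps by the linear continuation thus changes neither the costs of $g$ nor those of its perturbations.

Proposition 2 now applies. Since $g$ is an equilibrium, all $\mathcal D^i_k$ vanish, so (17) and (18) hold. If $\Delta_k$ is invertible, they give

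$$\eta_k=F_k\hat x_k,\qquad \hat u_k=K_k\hat x_k,\qquad \tilde u_k=L_k\tilde x_k.$$

This extends (20) to time $k$. When (9) is solvable, the induction reaches time $0$. Then $\hat x_k=m_k$ for all $k$, and $g$ generates the controls (10).

*3) The singular case.* Suppose that an equilibrium exists. The induction in part 2 reaches the singular index $k$ and yields (18). On the event $\{\Gamma_k=I\}$ we have $\hat x_k=x_k$. This event has positive probability and is independent of $x_k$. Hence $Ax_k\in\operatorname{Ran}\Delta_k$ almost surely. Since $x_k$ has a density, it lies in a given proper subspace with probability zero. Therefore $\operatorname{Ran}A\subseteq\operatorname{Ran}\Delta_k$.

Now assume this inclusion. In the game with horizon $N-k$, the singular matrix has index $0$. Choose $F_0$ with $\Delta_0F_0=A$, choose any $\xi\in\ker\Delta_0$, and put $\zeta=F_0m_0+\xi$. Use the control

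$$u_0=-\operatorname{col}\big((S^i)^{-1}\mathcal B^{i\top}\Theta^i_1\big)\zeta+L_0(x_0-m_0),$$

and continue linearly from $\zeta$. Then $\eta_0=Am_0-(\Delta_0-I)\zeta=\zeta$. So (17) holds at time $0$, and it holds at later times as in part 1. By Propositions 2 and 3, this profile is an equilibrium. Different $\xi$ give different equilibria, because $\mathbb Ex_1=F_0\mu+\xi$.

For invertible $A$, the inclusion is impossible when $\Delta_k$ is singular. This gives the first of the two final statements. The second follows by applying parts 1–3 to each shorter horizon. ∎

The solvability condition holds in the following situations.

**Corollary 1.** Under Assumptions 1 and 2, there is exactly one closed-loop Nash equilibrium in each of these cases.

- (a) The input matrix is $s\mathcal B$, where $s$ is any real number outside a finite set.
- (b) All $p_j$ equal $p$, where $p\in[0,1]$ lies outside a finite set, provided that (9) is solvable for at least one value of $p$.
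- (c) $\ell=1$ and the state is scalar.
- (d) All players have the same weights $Q,\Lambda,P_{N+1}$.

The finite sets in (a) and (b) depend on $N$ and the other data.

*Proof.* (a), (b). Run the recursion over the rational functions of the parameter. Suppose that it is solvable at one parameter value. By backward induction, the determinant of each matrix to be inverted is a rational function which is finite and nonzero at that value. Only finitely many zeros and poles occur, and (9) is solvable away from them. In (a), the value $s=0$ gives $\Delta_k=I$.

(c) Suppose that $X^i_{k+1}\ge0$ for both players. Then $\Theta^i_{k+1}\ge0$ and $\Delta_k\ge1$. From (8),

$$H_k=\frac{A}{1+B^1(S^1)^{-1}B^{1\top}\Psi^1_{k+1}},\qquad L^1_k=-(S^1)^{-1}B^{1\top}\Psi^1_{k+1}H_k.$$

Hence $H_kF_k\ge0$, and

$$L_k^\top\Lambda^iK_k=\Psi^1_{k+1}\Theta^1_{k+1}H_kF_k\,\big|(S^1)^{-1}B^{1\top}\big|^2_{\Lambda^i_1}\ge0.$$

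So $X^i_k\ge0$, and the induction continues.

(d) Suppose that $P^i_{k+1}=X^i_{k+1}=P_{k+1}\ge0$ for all $i$. Then $\Delta_k=I+\mathcal B\Lambda^{-1}\mathcal B^\top P_{k+1}$. This is invertible, because a product of two positive semi-definite matrices has nonnegative eigenvalues. Moreover,

$$\Lambda K_k+\mathcal B^\top P_{k+1}F_k=0. \tag{21}$$

Substituting (21) in (9) gives $P^i_k=X^i_k=Q+A^\top P_{k+1}F_k$. This is the ordinary Riccati recursion, and the induction continues. ∎

**Remark 2.** For $p=1$ we have $\Theta^i_k=P^i_k$, and the equations for $K_k$ and $P^i_k$ are the classical feedback Nash recursion [2]. By (b), its solvability carries over to all but finitely many arrival probabilities.

In case (d), the common cost attains its minimum over all Borel profiles by [11], and every minimizer is an equilibrium. Hence, under Assumption 2, every person-by-person optimal profile with finite cost is globally optimal.

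**Remark 3.** One could also let the local maps take past remote controls as arguments. The profile (10) remains an equilibrium, because against a fixed remote strategy these controls are functions of $h^0_k$. However, Lemma 2 does not extend to such enlarged histories. Uniqueness and nonexistence are not claimed for that class, or for randomized strategies.

## IV. Stationary Nash Equilibrium

In this section $\ell=1$ and $p=p_1$, so that $\Psi^i_k=pP^i_k+(1-p)\Omega^i_k$. The terminal weights do not depend on $N$. The average costs are

$$J^i_\infty=\limsup_{N\to\infty}\frac{C^i_N}{N+1},\qquad C^i_N=\sum_{k=0}^N\mathbb E\big[|x_k|^2_{Q^i}+|u_k|^2_{\Lambda^i}\big].$$

**Theorem 2.** Let $\ell=1$, and let $(A,\mathcal B)$ and $(\sqrt{1-p}\,A,B^1)$ be stabilizable. Fix $Q>0$, $\Lambda=\operatorname{diag}(\Lambda_0,\Lambda_1)>0$ and $P_f\ge0$. There is $\delta>0$ with the following property. If the weights $(Q^i,\Lambda^i,P^i_{N+1})$ of both players satisfy Assumption 1 and lie within $\delta$ of $(Q,\Lambda,P_f)$, then:

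1) The equations (9) are solvable for every $N$.

2) The matrices in (7)–(9) converge geometrically as $N-k\to\infty$.

3) With the limiting gains, the profile (10)–(11) keeps $\mathbb E|x_k|^2$ bounded. It is a Nash equilibrium for $J^0_\infty,J^1_\infty$ against all closed-loop deviations, and $J^i_\infty=\operatorname{Tr}(\Sigma_w\Psi^i)$, where $\Psi^i=\lim\Psi^i_k$.

*Proof.* We use a standard fact of LQ control. For a stabilizable pair and positive definite running weights, the Riccati recursion converges from every positive semi-definite terminal value to the stabilizing solution.

*Step 1: identical weights.* Let both players have the weights $(Q,\Lambda,P_f)$. By the proof of Corollary 1(d), $P^i_k=X^i_k=P_k$ follows the ordinary Riccati recursion. So $P_k\to P$, and the limit $F$ satisfies $\rho(F)<1$.

By (8) and (9), the common matrix $\Psi_k$ follows the Riccati recursion of the pair $(\sqrt{1-p}\,A,B^1)$. Its control weight is $\Lambda_1$, and its state weight $pP_k+(1-p)Q$ tends to some $R>0$.

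Let $\Psi$ be the stabilizing solution for the state weight $R$. For any $\epsilon\in(0,1)$, the state weights eventually lie between $(1-\epsilon)R$ and $(1+\epsilon)R$. The stabilizing solutions for these two weights lie between $(1-\epsilon)\Psi$ and $(1+\epsilon)\Psi$, by comparison of the LQ costs. Monotonicity of the Riccati map now gives $\Psi_k\to\Psi$. Hence $L_k,H_k,\Omega_k$ converge, and $(1-p)\rho(H)^2<1$.

*Step 2: linearization.* Let $\mathcal T$ be one backward step of (9), acting on $z=(P^i,X^i,\Omega^i)_{i=0,1}$. It is smooth in $z$ and in the weights near the limit $z^*$ of Step 1. We differentiate it at $z^*$, allowing different variations for the two players. A plus sign marks the image of a variation.

Put $M=\Lambda+\mathcal B^\top P\mathcal B$. Differentiating $S^iK^i+\mathcal B^{i\top}\Theta^i(A+\mathcal BK)=0$ gives

$$M\,dK=-\operatorname{col}_r(\mathcal B^{r\top}d\Theta^rF),\qquad d\Theta^r=p\,dP^r+(1-p)\,dX^r.$$

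By (21), $L^\top\Lambda+H^\top P\mathcal B=(L-K)^\top M$. The same identity removes the $dK$ terms from $dP^i_+$ and the $dL$ term from $dX^i_+$. The identity $\Lambda_1L^1+B^{1\top}\Psi H=0$ removes the $dL$ terms from $d\Omega^i_+$. Therefore

$$\begin{aligned}
dP^i_+&=F^\top dP^iF,\\
dX^i_+&=H^\top d\Theta^iF+(K-L)^\top\operatorname{col}_r(\mathcal B^{r\top}d\Theta^rF),\\
d\Omega^i_+&=H^\top\big(p\,dP^i+(1-p)\,d\Omega^i\big)H.
\end{aligned}$$

The last term in $dX^i_+$ is the same for both players, and $H+\mathcal B(K-L)=F$. So the derivative is block triangular in the coordinates $dP^i$, $dX^1-dX^0$, $dX^0$, $d\Omega^i$. Its diagonal blocks send $Y$ respectively to

$$F^\top YF,\qquad(1-p)H^\top YF,\qquad(1-p)F^\top YF,\qquad(1-p)H^\top YH.$$

By Step 1, each has spectral radius less than one.

*Step 3: nearby weights.* Choose a norm in which this derivative has norm less than one. By continuity, there is a closed ball about $z^*$ which $\mathcal T$ maps contractively into itself for all sufficiently close weights.

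The recursion of Step 1 enters the interior of this ball after finitely many steps. For small $\delta$, the perturbed recursion is defined during those steps and also enters the ball. It is then defined at all further steps and converges geometrically. This proves parts 1 and 2.

*Step 4: average costs.* Symbols without a time index now denote the limits for the perturbed weights. After shrinking the ball and $\delta$, we have $Q^i>0$, $\rho(F)<1$ and $(1-p)\rho(H)^2<1$. Under the constant-gain profile, (16) shows that $e_k$, and then $m_k$, are bounded in mean square.

Fix $N$. Replace the terminal cost by the nonnegative limiting form $V^i(m_{N+1},x_{N+1}-m_{N+1})$, where $m_k$ is the constant-gain filter (11). The proof of Theorem 1, part 1, applies with constant matrices. Indeed, (14) and (15) still hold, and the new terminal cost is a convex quadratic function of the states for fixed channel variables. Hence every deviation of player $i$ satisfies

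$$C^i_N+\mathbb EV^i(m_{N+1},e_{N+1})\ge\mathbb EV^i(m_0,e_0)+(N+1)\operatorname{Tr}(\Sigma_w\Psi^i). \tag{22}$$

Equality holds for the profile itself, so its average cost is $\operatorname{Tr}(\Sigma_w\Psi^i)$.

Consider a deviation with $J^i_\infty<\infty$. Since $Q^i>0$, we have $\sum_{k\le N}\mathbb E|x_k|^2=O(N)$. The vector $m_k$ equals $F^{k-t}x_t$ for the last arrival time $t\le k$, or $F^k\mu$ if no packet has arrived. Thus

$$|m_k|^2\le|F^k\mu|^2+\sum_{t\le k}\|F^{k-t}\|^2|x_t|^2.$$

Since $\rho(F)<1$, it follows that $\sum_{k\le N}\mathbb EV^i(m_k,e_k)=O(N)$. So $\mathbb EV^i(m_{N+1},e_{N+1})$ is bounded along a subsequence. Dividing (22) by $N+1$ along this subsequence gives $J^i_\infty\ge\operatorname{Tr}(\Sigma_w\Psi^i)$. ∎

**Remark 4.** The condition on $p$ cannot be removed. Let $x_0=0$, $\Sigma_w=I$ and $Q,\Lambda>0$, and let $(A,\mathcal B)$ be stabilizable. By [13, Theorem 1], a profile with finite average cost exists only if $(\sqrt{1-p}\,A,B^1)$ is stabilizable. Thus a sufficiently small conflict of interest requires no better channel than cooperation does. Theorem 2 makes no claim for widely differing weights, or about uniqueness for the average costs.

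## V. Numerical Examples

In all examples $\ell=1$, and $x_0$ and $w_k$ are nondegenerate Gaussian. The values are exact.

**Example 1 (comparison with [1]).** Let $A=B^1=D^1=Q^i=1$ and $\Lambda^i=I_2$.

First take $N=0$, $P^1_1=1$ and $P^0_1=0$. The remote cost depends on $u^0_0$ only through $\mathbb E(u^0_0)^2$, so the only best response is $u^0_0=0$. Theorem 1 gives $u^0_0=0$ and $u^1_0=-x_0/2$. The law of [1, Theorem 2] gives $u^0_0=-\hat x_0/3$, and so it is not a Nash equilibrium between the two players.

Next take $N=1$, $P^i_2=1$ and $p=1/2$, so that the costs coincide. Then $P^i_1=4/3$, $\Omega^i_1=3/2$ and $\Psi^i_1=17/12$, which gives $L^1_0=-17/29$. The equations of [1] use $3/2$ in place of $17/12$ and give the error gain $-3/5$. Thus (7)–(9) replace those equations even in the cooperative case.

**Example 2 (nonexistence at one arrival probability).** Let $N=1$, $A=I_2$, $B^1=(1,0)^\top$, $D^1=(0,1)^\top$ and $b=(1,1)^\top$. Take

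$$Q^0=\begin{bmatrix}49&7\\7&1\end{bmatrix},\quad P^0_2=bb^\top,\quad\Lambda^0=I_2,\qquad Q^1=P^1_2=0,\quad\Lambda^1=\operatorname{diag}(4,1).$$

At time $1$ we have $\det\Delta_1=2$, $K^0_1=-b^\top/2$ and $K^1_1=L^1_1=0$. Hence $P^1_1=bb^\top$, $X^1_1=0$ and $P^0_1=X^0_1=Q^0+bb^\top/2$. Therefore

$$\Delta_0=\begin{bmatrix}1+p&p\\15/2&5/2\end{bmatrix},\qquad\det\Delta_0=\tfrac52(1-2p).$$

By Theorem 1, there is exactly one closed-loop Nash equilibrium for every $p\ne1/2$. For $p=1/2$ there is none, linear or nonlinear, although the weights satisfy the assumptions of [1] and its Riccati equations are solvable.

**Example 3 (a better uplink can harm the remote player).** Let $N=1$ and $A=B^1=D^1=Q^i=P^i_2=1$. Take $\Lambda^0=\operatorname{diag}(1,0)$ and $\Lambda^1=\operatorname{diag}(0,1)$. Then $P^i_1=11/9$, $X^0_1=7/6$ and $X^1_1=4/3$. At time $0$,

$$K^0_0=-\frac{21+p}{63-p},\qquad K^1_0=-\frac{24-2p}{63-p},\qquad P^0_0=1+\frac{(21+p)^2+396}{(63-p)^2}.$$

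As $p$ grows, effort shifts from the local player to the remote player. The derivative of $P^0_0$ is positive on $[0,1]$, while the trace terms in (12) are smooth in $p$ and independent of $\mu$. For large $|\mu|$, the remote player's cost in the unique equilibrium is therefore strictly increasing in $p$.

## VI. Conclusion

The local and remote game has been solved over all pure closed-loop strategies by one backward recursion. Its solvability gives an equilibrium, which is unique when the noise has a positive density. For nondegenerate data and an invertible system matrix, solvability is also necessary. For one local player and weights near a stabilizable cooperative problem, the equilibria converge to a stabilizing stationary one. Randomized strategies, and long horizons with widely differing weights, remain to be studied.
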